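# The critical spacing for data segmentation in sparse Gaussian regression permitting jumps of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close together change points can lie in sparse high-dimensional linear regression when the size of the jumps is not bounded above. Throughout, the regressors are independent standard Gaussian and the errors are independent Gaussian. Suppose that there are $p$ regressors, $s=p^{o(1)}$ non-zero coefficients per segment, and jumps of at least $\delta$ noise standard deviations. We show that the critical spacing is, to within one observation,
$$s+(2+o(1))\,\frac{s\log p}{\log(1+\delta^2/2)},$$
provided that the sample size $n$ satisfies $\log n=o(s\log p)$ and is much larger than $s$ times the spacing. Below this spacing, no method can count the change points consistently. Above it, a tuning-free multiscale method based on best subset selection counts them and locates each to within $O(\log n/\log(1+\delta^2/2))$. For large jumps, only one of the two adjacent segments needs to be this long. A polynomial-time version succeeds above the spacing $(2+o(1))(1+2/\delta^2)s\log p$, and below this second spacing we prove a lower bound against statistics of degree $o(s)$.

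## 1 Introduction

A regression relationship observed over a long period rarely stays fixed, and a common remedy is to cut the sample into segments on which it is constant. In high dimensions the relevant regressors may have to be found afresh on every segment, so the segments cannot be arbitrarily short. Larger changes should allow shorter segments. This paper finds the exact trade-off in the basic Gaussian model.

We observe $(Y_t,\mathbf x_t)\in\mathbb R\times\mathbb R^p$ for $t=1,\dots,n$, with $n\ge2$ and
$$Y_t=\mathbf x_t^\top\boldsymbol\beta_j+\varepsilon_t\quad\text{for }\theta_j<t\le\theta_{j+1},\qquad 0=\theta_0<\theta_1<\dots<\theta_{q+1}=n. \tag{1}$$
The aim is to estimate $q$ and $\Theta=\{\theta_1,\dots,\theta_q\}$. All our results are derived under the following assumption.

**Assumption 1.** The sequences $\mathbf x_t\sim_{\rm iid}\mathcal N_p(\mathbf 0,\mathbf I)$ and $\varepsilon_t\sim_{\rm iid}\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent. Every $\boldsymbol\beta_j$ has at most $s$ non-zero entries, where $1\le s\le p$.

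We write $\delta_j=|\boldsymbol\beta_j-\boldsymbol\beta_{j-1}|_2/\sigma>0$ for the size of the $j$th jump. The lengths of the shorter and the longer segment adjacent to $\theta_j$ are denoted by $\Delta_j$ and $\bar\Delta_j$.

Lasso-based methods for (1) are analysed by Rinaldo et al. (2021), Wang et al. (2021) and Xu et al. (2024). Cho and Owens (2024) treat the multiscale problem, in which large, frequent jumps occur alongside small, isolated ones. Under Gaussianity their method, MOSEG.MS, is consistent when
$$\Delta^{(2)}=\min_j\delta_j^2\Delta_j\gtrsim s\log(p\vee n).$$
They also assume that the $\delta_j$ are bounded, which they regard as a technical restriction, and their smallest bandwidth is at least of order $s\log p$. The trade-off between size and frequency therefore stops at segments of that length. For evenly spread changes, the same is true of covariance scanning (Cho et al., 2025). We ask what happens beyond this point.

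The answer involves two functions of the jump size,
$$I(\delta)=\log\Big(1+\frac{\delta^2}{2}\Big)\qquad\text{and}\qquad J(\delta)=\frac{\delta^2}{2+\delta^2}\le I(\delta)\wedge1 .$$
Our theorems are non-asymptotic. To summarise them, let $L$ denote the spacing and suppose that
$$p\to\infty,\qquad \log s=o(\log p),\qquad \log n=o(s\log p),\qquad n/(sL)\to\infty. \tag{2}$$

(i) **A sharp boundary at every jump size.** To within one observation, the smallest spacing at which $q$ can be estimated consistently is $s+(2+o(1))s\log p/I(\delta)$. For small jumps this reads $\delta^2L\sim4s\log p$, which gives the best constant in the condition on $\Delta^{(2)}$. For large jumps, $\Delta^{(2)}$ ceases to measure the difficulty of the problem. When $\delta=p$ and $s\to\infty$, for example, the critical spacing is $(2+o(1))s$.

(ii) **Multiscale estimation down to the boundary.** One procedure, which is not given $s$, $\sigma$ or the $\delta_j$, attains the boundary at all scales simultaneously. Its localisation error is $O(\log n/I(\delta_j))$, free of $s$ and $p$. When $\delta_j$ exceeds a constant, the critical spacing is required of $\bar\Delta_j$ only.

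(iii) **A second boundary for computation.** A polynomial-time version succeeds above the spacing $(2+o(1))s\log p/J(\delta)$. Below it, no statistic of degree $o(s)$ separates our hard instances from data without a change. This is evidence that efficient methods need segments of order $s\log p$ however large the jumps are, although the data do not.

Section 2 presents the lower bounds, and Section 3 the methodology and its consistency. Appendix A compares the results with earlier work and gives the sources of the techniques. All proofs are in Appendix B.

**Notation.** For a vector $\mathbf a$ and an index set $A$, $\mathbf a(A)$ is $\mathbf a$ with the entries outside $A$ set to zero. We write $[s]=\{1,\dots,s\}$, and $(a,b]$ for an interval of integers. The total variation distance, the standard deviation and the smallest singular value are denoted by TV, sd and $\sigma_{\min}$.

## 2 Lower bounds

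### 2.1 Construction

Fix $\alpha\in(0,1)$, $\delta>0$ and a set of change points $\Theta$. Put $\sigma=1$ and $\omega=p^{-\alpha/8}$, and take $2s$ disjoint blocks of $B=\lfloor p/(2s)\rfloor$ coordinates. Even-numbered segments use the first $s$ blocks, and odd-numbered segments use the rest.

To generate $\boldsymbol\beta_j$, choose one coordinate uniformly from each of its $s$ blocks. Give each chosen coordinate a value drawn uniformly from
$$\big[\delta/\sqrt{2s},\ (1+\omega)\delta/\sqrt{2s}\big].$$
All draws are independent. Neighbouring vectors have disjoint supports, so $\delta\le\delta_j\le(1+\omega)\delta$.

Let $\mathsf P_\Theta$ be the resulting law of the data. Let $\mathsf Q$ be the law under which there is no change, the coefficient vector is zero, and the error variance is $1+\delta^2/2$.

The values are close enough to constant that the variance of $Y_t$ does not reveal the changes. They are also random enough that each segment spends $s$ observations on learning them, however large $\delta$ is.

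### 2.2 Indistinguishability

We say that a statistic has *degree at most $D$* if it is a finite sum of square-integrable terms, each a function of the responses and of at most $D$ columns of the design matrix. This is the coordinate degree of Kunisky (2024), with columns as coordinates. It covers all polynomials of degree $D$.

**Theorem 1.** Let $\alpha\in(0,1)$ and $c=\alpha^2/1000$. There is $p_0=p_0(\alpha)$ such that the following holds for $p\ge p_0$, $s\le p^c$ and all $\delta>0$. Suppose that $\Theta$ defines at most $p^c$ segments, each of length at most $L$.

(i) If $(L-s)I(\delta)\le2(1-\alpha)s\log p$, then $\mathrm{TV}(\mathsf P_\Theta,\mathsf Q)\le p^{-c}$.

(ii) If $LJ(\delta)\le2(1-\alpha)s\log p$, then every statistic $f$ of degree at most $\alpha s/8$ satisfies
$$|\mathsf E_{\mathsf P_\Theta}f-\mathsf E_{\mathsf Q}f|\le p^{-c}\,\{\mathrm{sd}_{\mathsf P_\Theta}(f)+\mathrm{sd}_{\mathsf Q}(f)\}. \tag{3}$$

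Since $\mathsf Q$ does not depend on $\Theta$, part (i) makes different segmentations indistinguishable from each other. Knowing $\sigma$ is therefore of no help.

**Corollary 2.** For $\alpha\in(0,1)$ there are $c',p_0>0$ with the following property. Let $p\ge p_0$, $s\le p^{c'}$ and $\delta>0$, and let the integer $L\ge1$ satisfy
$$L\le s-1+\frac{2(1-\alpha)s\log p}{I(\delta)}\qquad\text{and}\qquad n\ge(s+3+2/\alpha)L .$$
Then every estimator $\widehat q$ has $\mathsf P(\widehat q\ne q)\ge1/2-p^{-c'}$ under some model that satisfies Assumption 1 with $\sigma=1$, and has $\Delta_j\ge L$ and $\delta\le\delta_j\le2\delta$ for all $j$.

For $s\ge2$ we may take $L=s-1$ and let $\delta\to\infty$. Hence, once the bound on the jumps is removed, no lower bound on $\Delta^{(2)}$ is by itself sufficient for consistency.

## 3 Multiscale methodology

### 3.1 ROSEG

Our method, ROSEG (residual out-of-sample segmentation), uses the fact that for fixed $\mathbf b$, the residuals $Y_t-\mathbf x_t^\top\mathbf b$ on segment $j$ are independent $\mathcal N(0,\sigma^2+|\boldsymbol\beta_j-\mathbf b|_2^2)$. To find a change, it is enough to find one $\mathbf b$ for which this variance differs between the two sides. That can be done with much less data than accurate estimation of the $\boldsymbol\beta_j$ requires.

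#### 3.1.1 Stage 1: Candidate generation

For integers $1\le g\le k\le n-g$, call $(k-g,k+g]$ the *test window*. We build a list $\mathcal B(k,g)$ of vectors from the data outside it.

Take any $m,G\ge1$ with $g+m+G\le k\wedge(n-k)$. The two *inner windows* consist of the $m$ observations on either side of the test window. The two *outer windows* consist of the next $G$ observations on either side. For $S\subset[p]$, let $\mathrm{RSS}_0(S)$ and $\mathrm{RSS}_1(S)$ be the residual sums of squares from regressing the response on the variables in $S$ over the left and the right outer window. Set
$$\Phi(S)=\frac G2\log\{\mathrm{RSS}_0(S)\,\mathrm{RSS}_1(S)\}.$$

For every $0\le r\le p$ with $r<m\wedge G$, do the following.

1. Select a set $S$ of size $r$ that minimises $\Phi$.
2. Compute the least squares estimators $\widehat{\boldsymbol\gamma}_0,\widehat{\boldsymbol\gamma}_1\in\mathbb R^p$ supported on $S$ from the left and the right inner window. Let $\widehat\tau^2$ be the mean squared residual of the left fit.
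3. Add $\mathbf b_\pm=\widehat{\boldsymbol\gamma}_0\pm\widehat\tau\,\mathbf v$ to $\mathcal B(k,g)$. Here $\mathbf v$ is the unit vector in the direction of $\widehat{\boldsymbol\gamma}_1-\widehat{\boldsymbol\gamma}_0$, or zero if this difference vanishes.

We also add *one-sided candidates*. These are the best $r$-sparse least squares fits over $(k-g-G,k-g]$ and over $(k+g,k+g+G]$, for all $r\le p$ and $G>r$ such that the window lies in the sample.

The variant ROSEG.FS omits the one-sided candidates and obtains $S$ by forward selection. It starts from the empty set and, $r$ times, adds the variable that reduces $\Phi$ the most, breaking ties by the smallest index.

Both versions produce at most $(n^2/2)(n^3/4+2n^2)\le n^5$ triples $(k,g,\mathbf b)$. In particular, ROSEG.FS runs in time polynomial in $n$ and $p$.

#### 3.1.2 Stage 2: Scanning and merging

Let $R_0$ and $R_1$ be the sums of $(Y_t-\mathbf x_t^\top\mathbf b)^2$ over $(k-g,k]$ and $(k,k+g]$. The detector is the log-likelihood ratio for a change in variance,
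$$T_k(g,\mathbf b)=g\log\frac{R_0+R_1}{2\sqrt{R_0R_1}} .$$
We *flag* $(k,g)$ if $T_k(g,\mathbf b)>6\log n$ for some $\mathbf b\in\mathcal B(k,g)$. Its detection interval is $\{k-g+1,\dots,k+g-1\}$.

We visit the flagged pairs in order of increasing $g$, and keep a pair if its detection interval is disjoint from those of all pairs already kept. The centres $k$ of the kept pairs are the estimators $\widehat\theta_1<\dots<\widehat\theta_{\widehat q}$.

### 3.2 Consistency of ROSEG and ROSEG.FS

Fix $\alpha\in(0,1)$, define $K$ by $I(K)=48/\alpha$, and put
$$H=s\log p+C_0(s+\log n).$$
Under (2) we have $H=(1+o(1))s\log p$. None of these quantities is an input to the methods.

**Assumption 2.** Each $j=1,\dots,q$ meets at least one of the following conditions.

(a) $(\Delta_j-s-1)I(\delta_j)\ge2(1+\alpha)H$.

(b) $\delta_j\ge K$, $\ (\bar\Delta_j-s-1)I(\delta_j)\ge2(1+\alpha)H$ and $\Delta_jI(\delta_j)\ge C_0\log n$.

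**Assumption 2′.** $\Delta_jJ(\delta_j)\ge2(1+\alpha)H$ for each $j=1,\dots,q$.

**Theorem 3.** There are constants $C_0,C_1,C_2$, depending only on $\alpha$, such that under Assumption 1,
$$\mathsf P\Big(\widehat q=q\ \text{ and }\ I(\delta_j)\,|\widehat\theta_j-\theta_j|<C_1\log n\ \text{ for all }j\Big)\ge1-\frac{C_2}{n}$$
holds (i) for ROSEG under Assumption 2, and (ii) for ROSEG.FS under Assumption 2′.

The theorem allows $q=0$, and places no upper bound on $q$, $\delta_j$ or $|\boldsymbol\beta_j|_2$. Condition (a) and Corollary 2 together give the boundary stated in the Introduction.

Condition (b) permits a segment of length $O(\log n)$ between two long ones, whatever the value of $s$. If the jumps exceed a sufficiently large power of $n$, that segment may be a single observation, and its ends are recovered exactly.

**Remark 1 (Localisation).** The rate in Theorem 3 cannot be improved when $\log q\asymp\log n$ and $I(\delta)\le\log q$, even if the $\boldsymbol\beta_j$ are known. The argument is standard. Let all jumps equal $\delta$, and let each change point independently take one of two equally likely positions that are $g=\lfloor\log q/I(\delta)\rfloor$ apart. The Hellinger affinity between the two possibilities is $(1+\delta^2/4)^{-g/2}\ge q^{-1/2}$. Each of these $q$ independent binary problems thus has Bayes error at least $1/(4q)$. With probability at least $1-e^{-1/4}$, some change point is missed by $g/2$ or more.

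**Remark 2 (Computation).** Under Assumption 2′, ROSEG.FS distinguishes $\mathsf P_\Theta$ from $\mathsf Q$ whenever $\Theta\neq\emptyset$. Theorem 1 (ii) shows that low-degree statistics fail at this task just below the same boundary. Such a bound is informative when $s\to\infty$. It is commonly read as evidence of computational hardness, but it does not rule out all polynomial-time algorithms. The ratio $I(\delta)/J(\delta)$ tends to one as $\delta\to0$ and diverges as $\delta\to\infty$, so the gap between the two boundaries arises from jumps that are not small.

## 4 Conclusions

In the setting of Assumption 1 and (2), the multiscale segmentation problem is governed by $(\Delta_j-s)\log(1+\delta_j^2/2)$, with critical value $2s\log p$. The usual quantity $\delta_j^2\Delta_j$ is, up to a factor of two, its approximation for small jumps.

The lower bounds apply to every class of models that contains ours, including the dependent and non-Gaussian classes of Cho and Owens (2024). The matching upper bounds use independence, Gaussianity and the identity covariance. We have not determined the boundary for correlated designs, or when $s$ is a fixed power of $p$. The procedures are designed to attain the boundaries, and we have not optimised their running time or the constants $K$, $C_0$, $C_1$ and $C_2$.

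## Appendix A. Literature review and comparison

### A.1 Change points in regression

Table A.1 specialises the closest guarantees to Assumption 1. The first three methods are also valid for correlated, dependent and non-Gaussian data, and they are much faster than ours.

**Table A.1.** Guarantees for jumps of size $\delta$ spread evenly over order $s$ coordinates, with $\sigma=1$ and $\Psi=1+\max_j|\boldsymbol\beta_j|_2$. The last two rows assume (2).

| Method | Sufficient spacing | Order of the localisation error | Jumps |
|---|---|---|---|
| Cho and Owens (2024) | $Cs\log(p\vee n)/\delta^2$ | $s\log(p\vee n)/\delta^2$ | bounded |
| Xu et al. (2024), refined | $\gg s^2\log^3(pn)/\delta^2$ | $1/\delta^2$, for fixed $q$ | bounded |
| Cho et al. (2025) | $C\Psi^2s\log(p\vee n)/\delta^2$ | $\Psi^2s\log(p\vee n)/\delta^2$ | any |
| ROSEG.FS | $(2+o(1))s\log p/J(\delta)$ | $\log n/I(\delta)$ | any |
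| ROSEG | $s+1+(2+o(1))s\log p/I(\delta)$ | $\log n/I(\delta)$ | any |

Lower bounds for a single change are given by Rinaldo et al. (2021), Cho et al. (2025) and Cho and Li (2025). The last of these finds the order of the detection boundary for sparse and dense changes, up to possible logarithmic factors. Cho and Li (2026) extend the corresponding methods to heavy tails. These bounds have neither the logarithmic dependence on the jump, nor the additive term $s$, nor matching constants.

### A.2 Regression without change points, and the techniques used

The closest precedent for Theorem 1 (i) is Reeves et al. (2019). For a single regression with binary coefficients and a sufficiently large signal-to-noise ratio, they find a sharp threshold at $2s\log(p/s)/\log(1+\mathrm{snr})$ observations. They allow $s\le p^{1/2-\epsilon}$, a wider range than ours. Their non-zero values are known, so no additive $s$ appears. Ingster et al. (2010) obtain sharp detection constants for weak signals. Verzelen (2012) shows that minimax risks grow exponentially once $s\log(p/s)$ exceeds the sample size.

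Thresholds for one regression do not by themselves give the boundary for segmentation. Estimating both coefficient vectors and applying the triangle inequality leads to $\delta^2/4$ in place of $\delta^2/2$. Closing this gap requires selecting variables jointly on the two sides, and using changes in the residual variance as well as in the coefficients. This is done in Lemma B.6.

Our prior is a sparse superposition code (Joseph and Barron, 2012) with random amplitudes. Truncating the likelihood ratio of every subset of the inputs is a device from channel resolvability (Steinberg, 1998). Conditional low-degree bounds for a single sparse regression, with a sharp constant at high signal-to-noise ratio, are due to Bandeira et al. (2022); see also Arpino and Venkataramanan (2023).

Comparing two regressions on selected variables is the approach of Charbonnier et al. (2015) and Städler and Mukherjee (2017). Fitting on flanking windows follows the refinement step of Cho and Owens (2024). Bottom-up merging is used there, in Messer et al. (2014) and in Pilliat et al. (2023). Our analysis of forward selection adapts the oracle-path argument of Tropp and Gilbert (2007) and Fletcher and Rangan (2012), so as to allow some false selections.

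## Appendix B. Proofs

### B.1 Proof of Theorem 1

Throughout, $p$ is large in terms of $\alpha$. We write $I=I(\delta)$, $J=J(\delta)$ and $V=1+\delta^2/2$, and set $\zeta=p^{-\alpha^2/128}$.

For part (i) we may assume that every segment has length at least $s$. Indeed, shorter segments can be padded with further observations, and discarding these cannot increase the total variation distance. We put $D=s$ in case (i) and $D=\lfloor\alpha s/8\rfloor$ in case (ii).

#### B.1.1 Supporting lemmas

Consider one segment, and now let $L$ denote its length. Its responses are $\mathbf Y=\mathbf U\mathbf a+\boldsymbol\varepsilon$, where $\mathbf U\in\mathbb R^{L\times s}$ holds the chosen columns and $\mathbf a$ their coefficients. For $A\subset[s]$, let $\ell_A$ be the density of $(\mathbf U_A,\mathbf Y)$ with respect to the law under which $\mathbf U_A$ is standard Gaussian and $\mathbf Y\sim\mathcal N(\mathbf 0,V\mathbf I)$ is independent of it. Define
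$$t_A=(1+\zeta)\,p^{(1-\alpha/4)|A|},\qquad\mathcal E=\{\ell_A\le t_A\text{ for all }|A|\le D\}.$$

**Lemma B.1.** In both cases, $\mathsf P(\mathcal E)\ge1-\zeta$.

*Proof. Step 1: the empty set.* Given $\mathbf a$, the entries of $\mathbf Y$ are independent with variance $V(1+x)$, where $0\le x\le3\omega J$. In both cases $LJ\le3s\log p$. By convexity, the Kullback–Leibler divergence of the law of $\mathbf Y$ from $\mathcal N(\mathbf 0,V\mathbf I)$ is at most $L(3\omega J)^2/4\le7\omega^2s\log p$. Pinsker's inequality then bounds the total variation distance by $p^{-\alpha/16}$. That distance is at least $\frac{\zeta}{1+\zeta}\mathsf P(\ell_\emptyset>1+\zeta)$, so $\mathsf P(\ell_\emptyset>1+\zeta)\le\zeta/2$.

It remains to show that, for $1\le k=|A|\le D$,
$$\mathsf P(\ell_A>t_A,\ \ell_\emptyset\le1+\zeta)\le p^{-\alpha^2k/64}, \tag{B.1}$$
since $\sum_{k\ge1}(sp^{-\alpha^2/64})^k\le\zeta/2$.

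*Step 2: a sufficient condition.* Put $r^2=|\mathbf a(A)|_2^2/(1+|\mathbf a|_2^2)$ and $\mathcal I=-\frac L2\log(1-r^2)$. Given $\mathbf a$, consider the log-density of one row of $(\mathbf U_A,\mathbf Y)$ with respect to the product of its two marginals. Under the joint law, it is distributed as
$$-\tfrac12\log(1-r^2)+\tfrac r2(Z_1^2-Z_2^2),$$
with $Z_1,Z_2$ independent standard normal. For $0<t<1$, the $t$th moment of the density of all $L$ rows is therefore $e^{t\mathcal I}(1-t^2r^2)^{-L/2}\le e^{t(1+t)\mathcal I}$.

The map $(\mathsf P,\mathsf P')\mapsto\int(d\mathsf P/d\mathsf P')^{1+t}d\mathsf P'$ is jointly convex, and the law of $\mathbf U_A$ does not depend on $\mathbf a$. Averaging over $\mathbf a$ gives
$$\mathsf E(\ell_A/\ell_\emptyset)^t\le\sup_{\mathbf a}e^{t(1+t)\mathcal I}.$$
By Markov's inequality with $t=\alpha/8$, (B.1) follows if
$$\mathcal I\le(1-\alpha/2)\,k\log p\quad\text{for all }\mathbf a. \tag{B.2}$$

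*Step 3: verification of (B.2).* Let $w=|\mathbf a(A)|_2^2/|\mathbf a|_2^2\le(1+\omega)^2k/s$.

In case (ii), $r^2\le(1+\omega)^4Jk/s\le\alpha/4$. Hence
$$\mathcal I\le\frac{Lr^2}{2(1-r^2)}\le\frac{(1+\omega)^4(1-\alpha)}{1-\alpha/4}\,k\log p,$$
which gives (B.2).

In case (i), convexity gives $-\log(1-r^2)\le w\log(1+|\mathbf a|_2^2)\le(1+\omega)^4Ik/s$. Writing $L=(L-s)+s$, we obtain
$$\mathcal I\le(1+\omega)^4(1-\alpha)k\log p-\tfrac s2\log(1-r^2).$$
It suffices to bound the last term by $\frac\alpha4k\log p$. If $k<s$, then $(1-r^2)^{-1}\le(1-w)^{-1}\le1+2k/(s-k)$. The term is then at most $2k$ when $k\le s/2$, and at most $k\log(2s)$ otherwise. If $k=s$ and $V\le p^{\alpha/4}$, it is at most $\frac s2\log(2V)$. Each of these bounds is small enough.

*Step 4: case (i) with $k=s$ and $V>p^{\alpha/4}$.* Here $L\le9s/\alpha$. We bound the density of $\mathbf a$ by its maximum $(\sqrt{2s}/(\omega\delta))^s$, and integrate the Gaussian likelihood over all of $\mathbb R^s$. Since $V\le\delta^2$, this gives
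$$\ell_{[s]}\le V^{(L-s)/2}\Big(\frac{4\pi s}{\omega^2}\Big)^{s/2}\Xi\le p^{(1-\alpha/2)s}\,\Xi,\qquad\Xi=\det(\mathbf U^\top\mathbf U)^{-1/2}e^{|\mathbf Y|_2^2/(2V)}.$$
The determinant is a product of $s$ independent chi-squared variables, each with at least one degree of freedom. Also $\mathsf Ee^{|\mathbf Y|_2^2/(8V)}\le2^{L/2}$. By the Cauchy–Schwarz inequality, $\mathsf E\,\Xi^{1/8}\le C^L$ for an absolute constant $C$. Thus
$$\mathsf P(\Xi>p^{\alpha s/4})\le C^{9s/\alpha}p^{-\alpha s/32}\le p^{-\alpha^2s/64},$$
which proves (B.1). ∎

Let $h=\ell_{[s]}\mathbb I_{\mathcal E}$, a function of $(\mathbf U,\mathbf Y)$. With $\mathbf X$ the design matrix of the segment, put
$$\Lambda=B^{-s}\sum_{\mathbf j}h(\mathbf X_{\mathbf j},\mathbf Y),$$
where $\mathbf j$ runs over the choices of one column per block. Then $\Lambda$ is the density, with respect to $\mathsf Q$, of the data on the segment restricted to the event $\mathcal E$.

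**Lemma B.2.** There is a bounded function $\Lambda'$ of the data on the segment with $\mathsf E_{\mathsf Q}(\Lambda')^2\le1+2\zeta$, such that under $\mathsf Q$, $\Lambda$ and $\Lambda'$ have the same conditional expectation given $\mathbf Y$ and any set of at most $D$ columns. In case (i), $\Lambda'=\Lambda$.

*Proof.* All expectations are under $\mathsf Q$. Let $\bar h_A=\mathsf E(h\mid\mathbf U_A,\mathbf Y)$, and let $h_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\bar h_{A'}$ be the Hoeffding components. Then $\bar h_A=\sum_{A'\subset A}h_{A'}$, and $h_A$ integrates to zero over any one of its columns.

For $|A|\le D$ we have $0\le\bar h_A\le\ell_A\mathbb I\{\ell_A\le t_A\}$. So $h_A$ is bounded, and $\mathsf Eh_A^2\le\mathsf E\bar h_A^2\le t_A$. Now
$$\Lambda=\sum_{A\subset[s]}B^{-|A|}\sum_{\mathbf j_A}h_A(\mathbf X_{\mathbf j_A},\mathbf Y).$$
Let $\Lambda'$ consist of the terms with $|A|\le D$. Every other term has conditional mean zero given $\mathbf Y$ and at most $D$ columns. Distinct terms of $\Lambda'$ involve distinct sets of columns, so they are orthogonal. Since $B\ge p/(4s)$,
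$$\mathsf E(\Lambda')^2\le\sum_AB^{-|A|}t_A\le(1+\zeta)\exp(4s^2p^{-\alpha/4})\le1+2\zeta.\qquad∎$$

#### B.1.2 Proof of Theorem 1 (i) and (ii)

Let $\mathcal E^*$ be the event that $\mathcal E$ holds on every segment, and put $\pi_0=\mathsf P_\Theta(\mathcal E^*)$. With $\zeta'=(q+1)\zeta\le p^{-6c}$, Lemma B.1 gives $\pi_0\ge1-\zeta'$.

Let $f$ be any bounded statistic in case (i), and of degree at most $D$ in case (ii). We may assume that $\mathsf E_{\mathsf Q}f=0$. The segments are independent under both laws. Applying Lemma B.2, term by term in case (ii), we get
$$\mathsf E_{\mathsf P_\Theta}(f\,\mathbb I_{\mathcal E^*})=\mathsf E_{\mathsf Q}\Big(f\prod_{j=0}^q\Lambda_j\Big)=\mathsf E_{\mathsf Q}\Big(f\prod_{j=0}^q\Lambda'_j\Big).$$
Under $\mathsf Q$, the last product has mean $\pi_0$ and variance at most $(1+2\zeta)^{q+1}-\pi_0^2\le5\zeta'$. The display is thus at most $\sqrt{5\zeta'}\,\mathrm{sd}_{\mathsf Q}(f)$ in absolute value. By the Cauchy–Schwarz inequality we also have
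$$|\mathsf E_{\mathsf P_\Theta}(f\,\mathbb I_{\mathcal E^*})-\pi_0\mathsf E_{\mathsf P_\Theta}f|\le\sqrt{\zeta'}\,\mathrm{sd}_{\mathsf P_\Theta}(f).$$
These two bounds give (3), which proves (ii). In case (i), applying (3) to indicator functions bounds the total variation distance by $p^{-c}$. ∎

### B.2 Proof of Corollary 2

Put $u=1+\lfloor\alpha s\log p/I(\delta)\rfloor$ and $N=\lceil L/u\rceil$. Then
$$(L+u-s)I(\delta)\le2(1-\alpha/2)s\log p\qquad\text{and}\qquad N\le s+1+2/\alpha.$$
Cut the first $(N+1)L$ time points either into $N+1$ segments of length $L$, or into $N$ segments with lengths in $[L,L+u]$. In both cases, draw the coefficients as in Section 2.1 with $\alpha/2$ in place of $\alpha$.

At least $L$ time points remain. Give them the coefficient vector $(-\delta,0,\dots,0)^\top$. The other vectors have non-negative entries, so all jumps lie in $[\delta,2\delta]$.

Let $c=\alpha^2/4000$ and $c'=c/2$, so that $N+1\le p^c$. By Theorem 1 (i), the two laws are within $2p^{-c}$ in total variation. They have different numbers of change points, so any $\widehat q$ errs with probability at least $1/2-p^{-c}$ under one of them. The same then holds for some fixed choice of the coefficients. ∎

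### B.3 Proof of Theorem 3

The output of the methods is unchanged when the responses are rescaled, so we take $\sigma=1$. Set
$$M=e^{48/\alpha}=1+K^2/2,\qquad\eta=\alpha/56,\qquad\lambda=H/s.$$
Every statement below holds once $C_0$ is large in terms of $\alpha$. We repeatedly use $s+\log n\le H/C_0$ and $e^\lambda\ge e^{C_0}p$.

We need three known bounds, in which $\mathbf Z$ is an $m\times r$ standard Gaussian matrix with $m\ge r$.

* **(F1)** Each of $\mathsf P(\chi^2_d\ge d+2\sqrt{dx}+2x)$ and $\mathsf P(\chi_d^2\le d-2\sqrt{dx})$ is at most $e^{-x}$ (Laurent and Massart, 2000).
* **(F2)** $\mathsf P(\sigma_{\min}(\mathbf Z)\le\sqrt m-\sqrt r-x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001).
* **(F3)** If $r\ge2$ and $\nu=m-r+1$, then $\mathsf P(\sigma_{\min}(\mathbf Z)\le x\nu/(e\sqrt m))\le x^\nu$ for all $x>0$ (Halko et al., 2011, Proposition A.3, after Chen and Dongarra).

#### B.3.1 Supporting lemmas

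Let $\psi(z)=\log\cosh(z/2)$, so that $T_k(g,\mathbf b)=g\,\psi(\log(R_1/R_0))$.

**Lemma B.3.** If $F$ is a ratio of independent $\chi^2_g$ variables, then $\mathsf P(|\log F|\ge z)\le2e^{-g\psi(z)}$ for $z\ge0$.

*Proof.* Let $\rho=e^z$. Chernoff's bound gives $\mathsf P(F\ge\rho)\le\{(1-2t)(1+2t\rho)\}^{-g/2}$ for $0\le t<1/2$. Take $t=(\rho-1)/(4\rho)$, and use the symmetry of $\log F$. ∎

The remaining lemmas concern one change point. We relabel its two coefficient vectors as $\boldsymbol\beta_0,\boldsymbol\beta_1$, with supports $S_0,S_1$, and put $S^*=S_0\cup S_1$. The jump is $\delta$, and $I=I(\delta)$, $J=J(\delta)$. Each window is assumed to lie within its own segment. For $i=0,1$, define
$$W_i(\mathbf b)=1+|\boldsymbol\beta_i-\mathbf b|_2^2,\qquad z(\mathbf b)=\log\frac{W_1(\mathbf b)}{W_0(\mathbf b)},\qquad\tau_i^2(S)=1+|\boldsymbol\beta_i(S^c)|_2^2 .$$

**Lemma B.4.** Let $\delta\ge K$ and $(G-s)I\ge(2+\alpha)H$. With probability at least $1-2n^{-2}$, the best $s$-sparse fit $\widehat{\mathbf b}$ to $G$ observations from one of the two segments satisfies $|z(\widehat{\mathbf b})|\ge\alpha I/12\ge4$.

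*Proof.* By symmetry, let the data come from segment $0$. Put $\nu=G-s\ge1$.

Fix $S$ of size $s$. Let $\mathbf Z_S$ consist of the columns in $S$ and the column $(\mathbf X\boldsymbol\beta_0(S^c)+\boldsymbol\varepsilon)/\tau_0(S)$. This is a $G\times(s+1)$ standard Gaussian matrix, and every $\mathbf b$ supported on $S$ satisfies
$$|\mathbf Y-\mathbf X\mathbf b|_2^2\ge\sigma_{\min}^2(\mathbf Z_S)\,W_0(\mathbf b).$$
Apply (F3) with $x=e^{-H/\nu}$ to each of the at most $p^s$ sets $S$. By (F1), we may also assume that $|\mathbf Y-\mathbf X\widehat{\mathbf b}|_2^2\le|\boldsymbol\varepsilon|_2^2\le2G+6\log n$. With the stated probability,
$$W_0(\widehat{\mathbf b})\le2e^2\Big(1+\frac s\nu\Big)\Big(1+\frac{s+3\log n}{\nu}\Big)e^{2H/\nu}.$$
Hence
$$\log W_0(\widehat{\mathbf b})\le3+\frac{(2+\alpha/2)H}{\nu}\le3+\Big(1-\frac\alpha6\Big)I\le I-1-\frac{\alpha I}{12}.$$
Since $W_0+W_1\ge2+\delta^2/2>e^I$, we also have $W_1(\widehat{\mathbf b})\ge e^{I-1}$, and the claim follows. ∎

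The next lemma controls the reduction in $\Phi$ obtained from irrelevant and from relevant variables.

**Lemma B.5.** Let $G\ge\alpha H/24$.

(i) Let $|S|\le3s$ and $l\notin S\cup S^*$. Conditionally on the responses and on all columns other than $l$,
$$\mathsf E\exp\Big\{\frac{\Phi(S)-\Phi(S\cup\{l\})}{1+2\eta}\Big\}\le\frac9{\eta^2}.$$

(ii) There is $\eta'\in(0,1]$, depending only on $\alpha$, such that with probability at least $1-n^{-2}$, the following hold for all $S$ with $|S\setminus S^*|<\eta's$ and all $A\subset S^*\setminus S$:
$$\Phi(S)-\Phi(S\cup A)\ge(1-3\eta)\,G\sum_{i=0}^1\log\frac{\tau_i(S)}{\tau_i(S\cup A)}-\eta H, \tag{B.3}$$
$$\sum_{l\in A}\{\Phi(S)-\Phi(S\cup\{l\})\}\ge(1-5\eta)\,\frac G2\sum_{i=0}^1\frac{|\boldsymbol\beta_i(A)|_2^2}{\tau_i^2(S)}-\eta H. \tag{B.4}$$

*Proof.* Work in outer window $i$. Let $\Pi$ project onto the orthogonal complement of the columns in $S$, which has dimension $d=G-|S|$. Note that $s/G$ is as small as we wish.

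(i) The column $l$ is independent of the conditioning variables. So $\mathrm{RSS}_i(S\cup\{l\})/\mathrm{RSS}_i(S)$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. As $G\le(1+\eta)(d-1)$, the contribution of the window to $\Phi(S)-\Phi(S\cup\{l\})$ is stochastically dominated by $1+\eta$ times a standard exponential variable. The two windows are independent, so the expectation is at most $\{(1+2\eta)/\eta\}^2$.

(ii) Fix $S$ and $A$. We prove each window's share of the two bounds, and may assume that $\boldsymbol\beta_i(A)\ne\mathbf 0$. Put
$$\boldsymbol\xi=\frac{\mathbf X\boldsymbol\beta_i(A)}{|\boldsymbol\beta_i(A)|_2},\qquad x=\frac{|\boldsymbol\beta_i(A)|_2^2}{\tau_i^2(S\cup A)}.$$
Then $\Pi\mathbf Y=\tau_i(S\cup A)\,\Pi(\sqrt x\,\boldsymbol\xi+\boldsymbol\xi')$, where $\boldsymbol\xi$ and $\boldsymbol\xi'$ are standard Gaussian and independent of each other and of $\Pi$. The squared cotangent of the angle between $\Pi\mathbf Y$ and $\Pi\boldsymbol\xi$ is therefore
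$$y=(\sqrt x\,|\Pi\boldsymbol\xi|_2+Z)^2/\chi,\qquad Z\sim\mathcal N(0,1),\quad\chi\sim\chi^2_{d-1}.$$

By (F1) and the Gaussian tail bound, there is $c_0=c_0(\alpha)>0$ such that, with probability at least $1-4e^{-c_0H}$,
$$|\Pi\boldsymbol\xi|_2^2\ge(1-\eta)G,\qquad\chi\le(1+\eta)G,\qquad Z^2\le\eta^2H.$$
Take $\eta'=(c_0/2)\wedge1$. There are at most $9^s(p+1)^{\eta's}\le9^se^{c_0H/2}$ pairs $(S,A)$. So with probability at least $1-n^{-2}$, these bounds hold for all pairs in both windows, and in addition $|\mathbf X_l|_2^2\le(1+\eta)G$ for all $l\in S^*$.

On this event, the inequality $(a+b)^2\ge(1-\eta)a^2-b^2/\eta$ gives $y\ge(1-3\eta)x-\eta H/G$. Consequently
$$\phi(y)\ge(1-3\eta)\phi(x)-\eta H/G \tag{B.5}$$
for every increasing, concave, $1$-Lipschitz function $\phi$ with $\phi(0)=0$.

We have $\mathrm{RSS}_i(S)/\mathrm{RSS}_i(S\cup A)\ge1+y$ and $1+x=\tau_i^2(S)/\tau_i^2(S\cup A)$. Thus (B.5) with $\phi(y)=\log(1+y)$ gives (B.3).

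Next, by $-\log(1-u)\ge u$ and the Cauchy–Schwarz inequality,
$$\sum_{l\in A}\log\frac{\mathrm{RSS}_i(S)}{\mathrm{RSS}_i(S\cup\{l\})}\ge\sum_{l\in A}\frac{\langle\mathbf X_l,\Pi\mathbf Y\rangle^2}{(1+\eta)G\,|\Pi\mathbf Y|_2^2}\ge\frac{\langle\boldsymbol\xi,\Pi\mathbf Y\rangle^2}{(1+\eta)G\,|\Pi\mathbf Y|_2^2}\ge(1-2\eta)\frac y{1+y}.$$
Now (B.5) with $\phi(y)=y/(1+y)$ gives (B.4). ∎

The following lemma is the main step. It shows that, above the boundary, a fixed fraction of the jump is visible in the regression on the selected variables.

**Lemma B.6.** Suppose that either (i) the sets are chosen by exhaustive search, $\delta<K$ and $GI\ge(2+\alpha)H$, or (ii) they are chosen by forward selection and $GJ\ge(2+\alpha)H$. With probability at least $1-2n^{-2}$, one of the selected sets $S$ of size at most $3s$ satisfies
$$\tau_0(S)\vee\tau_1(S)\le M,\qquad|(\boldsymbol\beta_1-\boldsymbol\beta_0)(S)|_2^2+\{\tau_1(S)-\tau_0(S)\}^2\ge\frac{\alpha}{6}\delta^2. \tag{B.6}$$

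*Proof.* In both cases $G\ge\alpha H/24$, so Lemma B.5 applies. Put $\kappa=(2+28\eta)H/G$. Then $\kappa\le(1-\alpha/6)I$ in case (i), and $\kappa\le(1-\alpha/6)J$ in case (ii). For the set $S$ chosen below, write
$$\mathbf d=(\boldsymbol\beta_1-\boldsymbol\beta_0)(S),\qquad\mathbf u_i=\boldsymbol\beta_i(S^c),\qquad\tau_i=\tau_i(S),$$
so that $\delta^2=|\mathbf d|_2^2+|\mathbf u_1-\mathbf u_0|_2^2$.

(i) Let $T\subset S^*$, let $F$ be disjoint from $S^*$, and suppose that $|T\cup F|\le2s$. Apply Lemma B.5 (i) once for each element of $F$, and then Markov's inequality. This shows that
$$\Phi(T)-\Phi(T\cup F)\le(1+2\eta)(\lambda|F|+\eta H) \tag{B.7}$$
fails with probability at most $(9\eta^{-2}e^{-\lambda})^{|F|}e^{-\eta H}\le(2p)^{-|F|}e^{-\eta H}$. The sum over all $T$ and $F$ is at most $2\cdot4^se^{-\eta H}\le n^{-2}$.

One of the selected sets, $S$, minimises $\Phi(S)+(1+2\eta)\lambda|S|$ over all sets of size at most $2s$. Let $T=S\cap S^*$, so that $\tau_i=\tau_i(T)$. For $A\subset S^*\setminus T$, compare $S$ with $T\cup A$ and use (B.7) to get
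$$\Phi(T)-\Phi(T\cup A)\le(1+2\eta)(\lambda|A|+\eta H).$$
Together with (B.3) and $\lambda|A|\le2H$, this yields
$$G\sum_{i=0}^1\log\frac{\tau_i}{\tau_i(T\cup A)}\le\lambda|A|+14\eta H. \tag{B.8}$$

We use (B.8) for $A_1=S^*\setminus T$ and for $A_2=(S_0\cap S_1)\setminus T$. Note that $|A_1|+|A_2|\le2s$ and $\tau_i(S^*)=1$. Put
$$\varrho=\frac{\tau_0(T\cup A_2)\,\tau_1(T\cup A_2)}{\tau_0\tau_1}\in(0,1].$$
Adding the two inequalities gives $\tau_0\tau_1/\varrho\le e^\kappa$. In particular, $\tau_i\le e^I\le M$.

The vectors $\mathbf u_0$ and $\mathbf u_1$ overlap only on $A_2$, and $\tau_i^2=|\mathbf u_i(A_2)|_2^2+\tau_i^2(T\cup A_2)$. By the Cauchy–Schwarz inequality, $|\langle\mathbf u_0,\mathbf u_1\rangle|+\varrho\,\tau_0\tau_1\le\tau_0\tau_1$. Since $2-\varrho\le1/\varrho$,
$$2+|\mathbf u_1-\mathbf u_0|_2^2=\tau_0^2+\tau_1^2-2\langle\mathbf u_0,\mathbf u_1\rangle\le(\tau_1-\tau_0)^2+2(2-\varrho)\tau_0\tau_1\le(\tau_1-\tau_0)^2+2e^\kappa .$$
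Finally, $e^\kappa\le(1+\delta^2/2)^{1-\alpha/6}\le1+(1-\alpha/6)\delta^2/2$, and (B.6) follows.

(ii) Let $S$ be the first set on the forward path from which no single variable reduces $\Phi$ by more than $(1+4\eta)\lambda$. Call a variable *false* if it is not in $S^*$, and put $N=\lceil\eta's\rceil\le s$. We first show that $S$ has fewer than $N$ false variables.

If this fails, the first $N$ false variables enter within $3s$ steps. There are at most $8^sp^N$ possibilities for their identities and entry times. Fix one. Consider the auxiliary path that adds these variables at the prescribed times, and at all other times adds the best remaining variable of $S^*$. If none remains, the path is abandoned and this possibility cannot occur. If the fixed possibility does occur, the true path agrees with the auxiliary one up to the last prescribed time.

Before a prescribed variable enters, the auxiliary path does not depend on its column. By Lemma B.5 (i), the conditional probability that this variable reduces $\Phi$ by more than $(1+4\eta)\lambda$ is at most
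$$9\eta^{-2}e^{-(1+\eta)\lambda}\le p^{-1}e^{-\eta\lambda}.$$
Multiplying these bounds and summing over the possibilities, the probability of $N$ false selections is at most $8^se^{-\eta\eta'H}\le n^{-2}$.

We may therefore assume that $|S\setminus S^*|<\eta's$, so that $|S|\le3s$. Apply (B.4) with $A=S_0\setminus S$ and with $A=S_1\setminus S$. By the choice of $S$, its left-hand side is at most $(1+4\eta)H$ each time. Hence
$$\frac{|\mathbf u_0|_2^2}{\tau_0^2}+\frac{|\mathbf u_1(S_0)|_2^2}{\tau_1^2}\le\kappa,\qquad\frac{|\mathbf u_0(S_1)|_2^2}{\tau_0^2}+\frac{|\mathbf u_1|_2^2}{\tau_1^2}\le\kappa .$$
Since $|\mathbf u_i|_2^2=\tau_i^2-1$, we obtain $\tau_i^2\le1/(1-\kappa)\le6/\alpha\le M^2$. Adding the two inequalities,
$$|\mathbf u_1-\mathbf u_0|_2^2\le|\mathbf u_0|_2^2+|\mathbf u_1|_2^2+|\mathbf u_0(S_1)|_2^2+|\mathbf u_1(S_0)|_2^2\le\frac{2\kappa}{1-\kappa}\le\Big(1-\frac\alpha6\Big)\frac{2J}{1-J}.$$
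As $2J/(1-J)=\delta^2$, we conclude that $|\mathbf d|_2^2\ge\alpha\delta^2/6$. ∎

**Lemma B.7.** Let $S$ be a fixed set of size at most $3s$ that satisfies (B.6), and let $mJ\ge\alpha H/(2M)$. With probability at least $1-6n^{-2}$, one of the candidates $\mathbf b_\pm$ satisfies $|z(\mathbf b)|\ge\log\{1+\delta/(240M^4)\}$.

*Proof.* Keep the notation $\mathbf d$ and $\tau_i$, and put $\boldsymbol\gamma_i=\boldsymbol\beta_i(S)$. In inner window $i$, the response is $\mathbf x_t^\top\boldsymbol\gamma_i$ plus $\mathcal N(0,\tau_i^2)$ noise that is independent of the variables in $S$. By (F1) and (F2), with the stated probability, $1/2\le\widehat\tau\le2M$ and
$$|\widehat{\boldsymbol\gamma}_i-\boldsymbol\gamma_i|_2\le5M\sqrt{\frac{s+\log n}{m}}\le\frac{\delta\wedge1}{96M^2},\qquad i=0,1.$$
It follows that
$$|\mathbf b_\pm-\boldsymbol\gamma_0|_2\le3M,\qquad W_0(\mathbf b_\pm)\le10M^2,\qquad\langle\mathbf d,\mathbf v\rangle\ge|\mathbf d|_2-\frac{\delta}{24M^2}.$$
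For $\mathbf b$ supported on $S$, define
$$f(\mathbf b)=W_1(\mathbf b)-W_0(\mathbf b)=\tau_1^2-\tau_0^2+|\mathbf d|_2^2-2\langle\mathbf d,\mathbf b-\boldsymbol\gamma_0\rangle .$$

If $|\mathbf d|_2\ge\delta/(12M^2)$, then $f(\mathbf b_-)-f(\mathbf b_+)=4\widehat\tau\langle\mathbf d,\mathbf v\rangle\ge\delta/(12M^2)$.

Otherwise, we use $|\mathbf d|_2+|\tau_1-\tau_0|\ge\delta/M$, which follows from (B.6). It gives $M\ge|\tau_1-\tau_0|\ge11\delta/(12M)$, and hence $|\mathbf d|_2\le1$. Then
$$|f(\mathbf b_+)|\ge2|\tau_1-\tau_0|-7M|\mathbf d|_2\ge\delta/M.$$

In either case, one candidate has $|f|\ge\delta/(24M^2)$. For that candidate, $|z|\ge\log(1+|f|/W_0)$ gives the claim. ∎

#### B.3.2 Proof of Theorem 3 (i) and (ii)

*Constants.* We have $\psi(z/2)\ge(z^2\wedge|z|)/48$. For $y=\log(1+\delta)$, the ratio $(y^2\wedge y)/I(\delta)$ is bounded away from zero on $(0,\infty)$. Also, $\log\{1+\delta/(240M^4)\}\ge y/(240M^4)$ by concavity. Hence there is $c_1=c_1(\alpha)>0$ such that the conclusions of Lemmas B.4 and B.7 both imply
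$$\psi(z(\mathbf b)/2)\ge c_1I(\delta). \tag{B.9}$$
Set $C_1=7/c_1$ and $g_j=\lceil C_1\log n/I(\delta_j)\rceil$, and then choose $C_0$ large. Assumptions 2 and 2′ both give $\Delta_jI(\delta_j)\ge C_0\log n$. Therefore $3(g_j-1)<\Delta_j$, and in particular $g_j\le\Delta_j$.

*No false flags.* Suppose that the detection interval of $(k,g)$ contains no change point. The candidates in $\mathcal B(k,g)$ are independent of the test window, so for each of them, $R_1/R_0$ is a ratio of independent $\chi_g^2$ variables. By Lemma B.3, the probability that any such pair is flagged is at most $2n^5n^{-6}=2/n$.

*Each pair $(\theta_j,g_j)$ is flagged.* Fix $j$ and omit it from the notation. We first show that, with probability at least $1-8n^{-2}$, the list $\mathcal B(\theta,g)$ contains a vector satisfying (B.9).

Consider ROSEG with $\delta\ge K$. Then (a) implies (b), so we may assume (b). Put $G=\bar\Delta-g$. Then
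$$(G-s)I\ge2(1+\alpha)H-C_1\log n\ge(2+\alpha)H,$$
and Lemma B.4 applies to the one-sided candidate from the longer segment.

In the remaining cases, let $\Gamma=I$ for ROSEG with $\delta<K$, and $\Gamma=J$ for ROSEG.FS. Then
$$\Delta\Gamma\ge2(1+\alpha)H\qquad\text{and}\qquad\Gamma\le\min(I,\,48/\alpha,\,MJ).$$
Put $m=\lceil\alpha H/(2\Gamma)\rceil$ and $G=\Delta-g-m$. Then $mJ\ge\alpha H/(2M)$ and
$$G\Gamma\ge2(1+\alpha)H-\alpha H/2-C_1\log n-96/\alpha\ge(2+\alpha)H .$$
In particular, $m\wedge G>3s$. Apply Lemma B.6 to the outer windows and then, conditionally on them, Lemma B.7 to the inner windows. This gives the required vector.

Now condition on the data outside the test window, and let $\mathbf b$ satisfy (B.9). Then $\log(R_1/R_0)=z(\mathbf b)+\log F$, with $F$ as in Lemma B.3, and $g\psi(z(\mathbf b)/2)\ge7\log n$. With probability at least $1-2n^{-7}$ we have $|\log F|<|z(\mathbf b)|/2$, and then $T_\theta(g,\mathbf b)\ge7\log n$. A union bound over $j$ shows that all the pairs $(\theta_j,g_j)$ are flagged with probability at least $1-10/n$.

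*Merging.* Suppose that both events above hold. The pair $(\theta_j,g_j)$ is either kept, or its detection interval meets that of a kept pair with bandwidth at most $g_j$. In either case, some kept interval of bandwidth at most $g_j$ lies entirely within distance $3(g_j-1)<\Delta_j$ of $\theta_j$. It contains a change point, and the only one it can contain is $\theta_j$.

The kept intervals are disjoint and each contains a change point, so there are no kept intervals other than these $q$. Therefore $\widehat q=q$ and
$$|\widehat\theta_j-\theta_j|\le g_j-1<\frac{C_1\log n}{I(\delta_j)}\qquad\text{for all }j.\qquad∎$$
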